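# THE SMOOTHED COMPLEXITY OF THE FIXPOINT ITERATION FOR THE VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract** For a portfolio problem with $k$ assets and $N$ scenarios, a local minimizer of the value-at-risk (VaR) can be sought by a fixpoint iteration of linear programs. We show that this iteration may take exponentially many steps. Suppose, however, that bounded data are perturbed by a random shift of each scenario and of each asset, with densities at most $\phi$, while the feasible set stays fixed. Then the longest run, over all starting points and tie-breaking rules, has expected length at most $\phi^2(N+k)^{O(\sqrt k)}$. For $N=O(k)$ and sufficiently small inverse polynomial noise we obtain the order $\exp(\Theta(\sqrt{k\log k}))$, the lower bound holding for infinitely many $k$. The upper bound extends to independent Gaussian noise in all returns. In that model, runs of length $\exp(\Omega(k^{1/3}))$ survive inverse polynomial noise. The same argument gives a subexponential bound for the simplex method under every pivot rule, if costs and right-hand sides are perturbed and the row norms, noise densities and objective range are polynomially bounded.

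**Keywords:** Value-at-Risk, Portfolio optimization, Fixpoint iteration, Smoothed analysis, Simplex method

## Introduction

Let $\xi^1,\dots,\xi^N\in\mathbb R^k$ be equally likely return scenarios, where $N,k\ge2$. In scenario $i$, the portfolio $x$ loses $L_i(x)=-x^T\xi^i$. The admissible portfolios form the set

$$X=\{x:\ x\ge0,\ x^T\mathbb 1=1,\ x^Te\ge\mu\}.$$

We assume that $X$ is nonempty and that $\mu$ differs from all the expected returns $e_j$. Fix $0<\alpha<1$ and put $q=N-\lceil\alpha N\rceil$. The *value-at-risk* is the $(q+1)$-st largest loss,

$$\mathrm{VaR}_\alpha(x)=\min_{|I|=q}\ \max_{i\notin I}L_i(x).\tag{1.1}$$

Its global minimization is NP-hard (Benati and Rizzi (2007)). Pflug (2000) characterized the local minimizers as fixpoints of linear programs and proposed this as a solution strategy. His programs minimize the conditional value-at-risk of losses which are censored on an index set $I$. If $|I|=q$ and $\alpha N$ is not an integer, this objective is an increasing affine function of the largest loss outside $I$. We omit his cut-off constraints, which keep the scenarios in $I$ from leaving the tail, and arrive at

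$$P(I)\quad\left\|\begin{array}{ll}\text{Minimize (in $x$ and $a$)}& a\\ \text{subject to}&\\ L_i(x)\le a& i\notin I\\ x\in X&\end{array}\right.\tag{1.2}$$

A *tail set* of $x$ consists of $q$ scenarios with the largest losses, ties being broken in any way. The *fixpoint iteration* starts at some $x^0\in X$. Given $x^t$, it chooses a tail set $I_t$. It stops if $x^t$ solves $P(I_t)$, and otherwise moves to a solution $x^{t+1}$ of $P(I_t)$. Each step lowers the VaR. Let $T$ be the largest number of steps, taken over all starting points and all choices.

We study $T$ when arbitrary data $\zeta^i\in[-1,1]^k$ are perturbed in one of the following ways. The set $X$ is not perturbed.

- *Shift noise:* $\xi^i_j=\zeta^i_j+u_i+v_j$. The variables $u_i,v_j$ are independent, have densities bounded by $\phi\ge1$, and have first absolute moments at most 1. One may view $u_i$ as a market-wide shock and $v_j$ as an error in the level of asset $j$.
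- *Gaussian noise:* the $\xi^i_j-\zeta^i_j$ are independent $N(0,\sigma^2)$ variables, $0<\sigma\le1$.

Without noise, $T$ can be exponential in $k$. We will show that either noise makes it subexponential (Theorem 2). For shift noise and $N=O(k)$ the bound is sharp up to the constant in the exponent, and for neither noise is there a polynomial or quasi-polynomial bound (Theorem 3). The upper bound comes from a result on hyperplane arrangements which also applies to the simplex method (Theorem 1).

Related sequences of convex programs were studied by Larsen, Mausser and Uryasev (2002), Wozabal (2012), Jiang and Xie (2022) and Li, Jiang and Jiang (2026). Smoothed analysis is due to Spielman and Teng (2004). Their polynomial bound and its improvements, up to Bach and Huiberts (2025), concern the shadow vertex rule. The worst-case subexponential bounds of Kalai (1992) and Matoušek, Sharir and Welzl (1996) concern particular randomized rules. We know of no earlier subexponential smoothed bound for the fixpoint iteration, or for all pivot rules at once. The outcome differs from that for the $k$-means iteration, whose smoothed complexity is polynomial (Arthur, Manthey and Röglin (2011)).

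Some ideas are borrowed. Etscheid and Röglin (2017) extract linearly independent improvements from a slow stretch of a local search. Manthey and Röglin (2009) balance two cases to obtain a square root in the exponent. Matoušek (1995) describes problems with discarded constraints by their bases. Our examples build on Klee and Minty (1972) and Amenta and Ziegler (1999), and on the fact that random subset sums hit a target with exponential precision (Lueker (1998)).

We first record an elementary estimate.

**Proposition 1.** Let the random vector $w$ have independent coordinates with densities at most $\phi$. Let $D$ be a matrix with $r$ rows which has an $r\times r$ minor of absolute value at least $\Delta>0$. Then, for every fixed $y$,

$$\mathbb P\{\|Dw-y\|_\infty\le\delta\}\le(2\delta\phi)^r/\Delta .$$

**Proof.** Condition on the coordinates which do not belong to the minor. The remaining ones have joint density at most $\phi^r$ and must lie in a set of volume at most $(2\delta)^r/\Delta$. □

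## 1. MONOTONE PATHS IN ARRANGEMENTS

Consider at most $n$ hyperplanes in $\mathbb R^d$, where $n\ge5$ and $n>d$. A *basis* $B$ is a set of $d$ of them which meet in a single point $z_B$. Two bases are *adjacent* if they share $d-1$ hyperplanes. Given $c\in\mathbb R^d$, a *monotone path* is a sequence of distinct bases, each adjacent to the next, along which $c^Tz_B$ does not increase. Its *drop* is the total decrease of $c^Tz_B$.

Let $r=r(n,d)$ be the least positive integer with $\binom nd\le n^{r^2}$. From $\binom nd\le\min(n^d,2^n)$ we get

$$r\le\lceil\sqrt d\,\rceil\qquad\text{and}\qquad n^r\le n\exp(\sqrt{n\log n}).\tag{1.3}$$

Call the arrangement *$\eta$-sparse* if, for every basis $B$, at most $d+3r$ hyperplanes pass within distance $2\eta$ of $z_B$.

**Proposition 2.** Fix an $\eta$-sparse arrangement.

(i) If $W$ is an affine subspace of dimension at most $r$, then at most $n^{5r}$ bases $B$ satisfy $\operatorname{dist}(z_B,W)\le\eta$.

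(ii) Let $c_1,\dots,c_{d-1}$ be independent with densities at most $\phi$, and let $c_d$ be fixed. With probability at least $1-n^{-r^2}$, every monotone path has at most

$$n^{5r}+R\,\phi\,\eta^{-1}n^{15r}$$

bases, where $R$ is its drop.

**Proof.** For $y\in W$, let $J(y)$ be the set of hyperplanes within distance $\eta$ of $y$. This set is determined by the signs of $2n$ affine functions of $y$. Now $m$ affine functions on $\mathbb R^r$ have at most $(2m+1)^r$ sign vectors, as follows from the usual recursion $F(m,r)\le F(m-1,r)+2F(m-1,r-1)$. Hence there are at most $(4n+1)^r\le n^{2r}$ sets $J(y)$.

If $|z_B-y|\le\eta$, then $B\subseteq J(y)$, and sparsity gives $|J(y)|\le d+3r$. Such a set contains at most $n^{3r}$ bases. This proves (i).

For (ii), consider sequences of bases $B_0,\dots,B_r$ with points $z_0,\dots,z_r$. Let $W_j$ be the sum of the affine hull of $z_0,\dots,z_j$ and the last coordinate axis. Thus $\dim W_j\le j+1$. Call the sequence a *chain* if, for $j=1,\dots,r$,

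- $\operatorname{dist}(z_j,W_{j-1})>\eta$, and
- $B_j$ is adjacent to a basis whose point is within $\eta$ of $W_{j-1}$.

The set of chains does not depend on $c$. A basis has at most $n^2$ neighbors, so by (i) the number of chains is at most

$$n^{r^2}(n^{5r+2})^r\le n^{8r^2}.$$

Put $\delta=\eta/(\phi n^{10r})$. Call a chain *flat* if $|c^T(z_j-z_0)|\le\delta$ for all $j$. Let $D$ have the rows $z_j-z_0$, $1\le j\le r$, with the last coordinate deleted. Each row has distance more than $\eta$ from the span of the earlier ones, so $\det DD^T\ge\eta^{2r}$. By the Cauchy–Binet formula, some $r\times r$ minor of $D$ has absolute value at least $(\eta/\sqrt n)^r$. By Proposition 1, the chain is flat with probability at most

$$(2\delta\phi\sqrt n/\eta)^r\le n^{-9r^2}.$$

With probability at least $1-n^{-r^2}$ there is therefore no flat chain.

Assume this, and take a segment of a monotone path with drop at most $\delta$. Suppose that it has more than $n^{5r}$ bases, and let $B_0$ be the first. Given $B_0,\dots,B_{j-1}$ with $j\le r$, part (i) shows that the segment contains a basis whose point is farther than $\eta$ from $W_{j-1}$. Let $B_j$ be the first such basis. It differs from $B_0$, and the point of its predecessor is within $\eta$ of $W_{j-1}$. In this way we obtain a flat chain, which is a contradiction.

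A path with drop $R$ splits into at most $1+R/\delta$ such segments, and (ii) follows. □

**Theorem 1.** Consider the program $\min\{c^Tz:Az\le b\}$, where $A$ is a fixed $n\times d$ matrix with nonzero rows of norm at most 1.

(i) Let the coordinates of $b$ and $c$ be independent with densities at most $\phi$. With probability at least $1-2/\binom nd$, every run of the primal or dual simplex method, with any pivot rule and any primal, respectively dual, feasible starting basis, has at most

$$n^{5r}+R\,\phi^2n^{19r}\le(1+R\phi^2)\,n^{19\lceil\sqrt d\rceil}$$

pivots. Here $R$ is the absolute change of the objective during the run.

(ii) For every $m$ there is such a program with $d=m+8m^2$, $n=2d$ and costs in $[-1,1]$ which has the following property. If each coordinate of $b$ and $c$ is changed by at most $1/20$, then the feasible set lies in $[-2,2]^d$, and Bland's rule makes at least $2^m-1$ pivots from a suitable vertex.

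**Proof.** Put $\eta=1/(\phi n^{4r})$. Given the right-hand sides of a basis $B$, the other hyperplanes pass within $2\eta$ of $z_B$ independently, each with probability at most $4\eta\phi$. Hence sparsity fails with probability at most $n^{r^2}n^r(4\eta\phi)^r\le n^{-r^2}$. Almost surely all bases have different objective values, so a run is a monotone path or the reverse of one. Proposition 2 gives (i).

For (ii) we use the following fact. If $|\rho|\le K$ and $\theta_0,\dots,\theta_{H-1}\in[\frac14,\frac34]$, then signs can be chosen so that

$$\Big|\rho+\sum_{t<H}\pm\,\theta_tK(3/4)^t\Big|\le K(3/4)^H.\tag{1.4}$$

This follows by induction, if each sign is chosen opposite to the current sum.

Let $z_0=0$, and maximize $z_m+\sum w_{jt}$ subject to

$$\pm z_j\le1+\tfrac14z_{j-1},\qquad \pm w_{jt}\le1+\tfrac14(3/4)^tz_j\qquad(1\le j\le m,\ 0\le t<8m).$$

Divide all constraints by 2 to meet the norm bound, and list those for $z_1,\dots,z_m$ first, in this order. After the perturbation, each variable still ranges over an interval of positive length in $[-\frac32,\frac32]$, given the earlier variables. So the feasible set is a combinatorial cube.

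Choose a face by making one constraint tight for each $w_{jt}$. By (1.4) with $K=\frac12$, this can be done so that the objective on the face, written in terms of $z$, has slopes within $8^{-m}$ of those of $z_m$.

Consider the vertex of this face at which the constraints with signs $s_1,\dots,s_m$ are tight. We have

$$z_m=\sum_j\lambda_j(s_jz_j-\tfrac14z_{j-1}),\qquad\lambda_j=4^{j-m}s_j\cdots s_m .$$

The error in the slopes changes each $\lambda_j$ by at most $\frac43 8^{-m}$ and so preserves its sign. Bland's rule reverses $s_j$ for the first $j$ with $\lambda_j<0$, which reverses the signs of $\lambda_1,\dots,\lambda_j$. These signs thus form a binary counter. If all are negative at the start, it makes $2^m-1$ steps. □

## 2. THE LENGTH OF THE FIXPOINT ITERATION

From now on $n=N+k+1$ and $r=r(n,k)$. Assume shift noise. Put $s=a+v^Tx$, eliminate $x_k$ by the budget equation, and use the coordinates $z=(x_1,\dots,x_{k-1},s)$. The constraints of all programs $P(I)$ are then bounded by

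- the *scenario hyperplanes* $s+x^T\zeta^i+u_i=0$, and
- the *walls* $x_j=0$ and $x^Te=\mu$ (the last is omitted if it is empty).

This arrangement depends on $u$ but not on $v$. The objective is

$$a=s-v_k+\sum_{j<k}(v_k-v_j)x_j.\tag{1.5}$$

Whether a set $B$ of hyperplanes is a basis does not depend on the noise. For a basis $B$, let $F_B$ be the intersection of its walls, and let $u_B$ collect the $u_i$ of its scenario hyperplanes. Then $u_B\mapsto z_B$ is an affine bijection onto $F_B$, with inverse $u_i=-s-x^T\zeta^i$.

**Proposition 3.** Almost surely, the following statements hold.

(i) The iteration stops at $x$ if and only if $x$ is a local minimizer of $\mathrm{VaR}_\alpha$ on $X$.

(ii) For every run, the optimal bases which give $x^1,x^2,\dots$ are distinct and lie on one monotone path with drop at most $2\max|\xi^i_j|$.

**Proof.** Almost surely no hyperplane outside $B$ contains $z_B$. For scenario hyperplanes this follows from independence. For walls it holds because $z_B$ has a density on $F_B$, and because the assumption $\mu\ne e_j$ prevents a further wall from containing $F_B$. Different bases thus have different points. By (1.5), they almost surely have different objective values. In particular, each $P(I)$ with $|I|\le q$ has a unique solution and a unique optimal basis.

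Let $x$ solve $P(I)$, where $I$ is a tail set of $x$. No scenario of $I$ belongs to the optimal basis, so all losses in $I$ strictly exceed the others. Hence $\mathrm{VaR}_\alpha=\max_{i\notin I}L_i$ near $x$, and $x$ is a local minimizer. Conversely, for any tail set $I$ of $x$, the convex function $\max_{i\notin I}L_i$ majorizes $\mathrm{VaR}_\alpha$ and agrees with it at $x$. A local minimizer therefore solves $P(I)$. This proves (i).

Let $B_t$ be the optimal basis and $a_t$ the value of $P(I_{t-1})$. If a step is made from $x^t$, then

$$a_{t+1}<\mathrm{VaR}_\alpha(x^t)\le a_t.$$

Consequently $V=\{i:L_i(x^t)>a_t\}$ is contained in both $I_{t-1}$ and $I_t$. The first inclusion, together with the feasibility of $(x^t,a_t)$ for $P(V)$, shows that $B_t$ is the optimal basis of $P(V)$. The second shows that $B_{t+1}$ is a dual feasible basis of $P(V)$.

The dual simplex method for $P(V)$ thus leads from $B_{t+1}$ to $B_t$ through adjacent bases with increasing values. Reverse these paths and join them. Since $|a_t|\le\max|\xi^i_j|$, we obtain (ii). □

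The walls are not perturbed, so sparsity needs a separate argument.

**Proposition 4.** With probability at least $1-n^{-r^2}$, the arrangement is $\eta$-sparse for $\eta=1/(\phi n^{7r})$.

**Proof.** The functions $s+x^T\zeta^i+u_i$ and $x_j$ have gradients of norm at most $n$. Within distance $2\eta$ of their zero sets, their absolute values are at most $2\eta n$.

Fix a basis $B$. Any $r$ given scenario hyperplanes outside $B$ all pass within $2\eta$ of $z_B$ with probability at most $(4\eta n\phi)^r$.

Call asset $j$ *free* if the wall $x_j=0$ is not in $B$. Let $j_1$ and $j_2$ be free assets with the smallest and the largest $e_j$. For any other free asset $j$, write $e_j=\theta e_{j_1}+(1-\theta)e_{j_2}$ with $\theta\in[0,1]$. Raise $x_j$ by 1, lower $x_{j_1}$ by $\theta$ and $x_{j_2}$ by $1-\theta$, and keep $s$ fixed. This move is parallel to $F_B$ and changes each coordinate of $u_B$ by at most 2.

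Hence, for any set $J$ of $r$ such assets, the linear part $D$ of the map $u_B\mapsto(x_j)_{j\in J}$ has a right inverse $D'$ with entries in $[-2,2]$. The Cauchy–Binet expansion of $\det DD'=1$ has at most $n^r/r!$ terms, and the minors of $D'$ are bounded by $r!\,2^r$. So $D$ has a minor of absolute value at least $(2n)^{-r}$. By Proposition 1, the walls of $J$ all pass within $2\eta$ of $z_B$ with probability at most $(8\eta n^2\phi)^r$.

If sparsity fails at $B$, then at least $3r+1\ge2r+2$ hyperplanes outside $B$ are that close. Among them are $r$ scenario hyperplanes or $r+2$ walls $x_j=0$, so one of the above events occurs. The total probability is at most $n^{r^2}n^r(8\eta n^2\phi)^r\le n^{-r^2}$. □

**Theorem 2.** Let $|\zeta^i_j|\le1$ and let $X$ be fixed. For every level $\alpha$,

(i) $\mathbb E(T)\le\phi^2n^{24r}$ under shift noise,

(ii) $\mathbb E(T)\le\sigma^{-2}n^{27r}$ under Gaussian noise.

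In both models, almost surely every run ends at a local minimizer of $\mathrm{VaR}_\alpha$.

**Proof.** Condition on $u$ and $v_k$ and apply Proposition 2 to the objective (1.5). By Propositions 3 and 4, with probability at least $1-2n^{-r^2}$,

$$T\le n^{5r}+2\max|\xi^i_j|\;\phi^2n^{22r}.$$

On the remaining event, $T$ is almost surely at most the number of bases, and so at most $n^{r^2}$. Since $\mathbb E\max|\xi^i_j|\le n$, we get

$$\mathbb E(T)\le2+n^{5r}+2\phi^2n^{22r+1}\le\phi^2n^{24r}.$$

For (ii), let $u_i,v_j$ be independent $N(0,\sigma^2/n)$ variables. The covariance matrix of the array $(u_i+v_j)$ has norm at most $(N+k)\sigma^2/n\le\sigma^2$. Hence the Gaussian noise can be represented as $G_{ij}+u_i+v_j$, where $G$ is a centered Gaussian array independent of $u$ and $v$.

Condition on $G$ and divide all scenarios by $K=1+\max|G_{ij}|$. This does not change the runs, and it gives shift noise with $\phi=K\sqrt n/\sigma$. Now use (i) and $\mathbb E(K^2)\le2+2Nk\le n^2$. The last statement follows from Proposition 3 (i). □

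By (1.3), the powers of $n$ in Theorem 2 are $(N+k)^{O(\sqrt k)}$ in general, and $\exp(O(\sqrt{k\log k}))$ if $N=O(k)$.

## 3. PORTFOLIO PROBLEMS WITH LONG RUNS

In this section $X$ is the whole simplex. Among scenarios with equal losses, those with smaller index enter the tail set first. As the definition of $T$ allows, the starting point may depend on the noise.

**Theorem 3.** Fix $0<\alpha<1$. There are constants $C,c>0$ such that each of the following statements holds for infinitely many $k$ and suitable data $\zeta^i\in[-1,1]^k$.

(i) $N\le Ck$, and without noise there is a run of length at least $2^{k-2}-1$.

(ii) $N\le Ck$, and for all shifts with $|u_i|,|v_j|\le k^{-C}$ there is a run of length at least $\exp(c\sqrt{k\log k})$.

(iii) $N\le k^3$, and under Gaussian noise with $0<\sigma\le k^{-C}$ there is, with probability tending to 1, a run of length at least $\exp(ck^{1/3})$.

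All three examples consist of a counter with $m$ digits and a number of switches. The starting point sets the switches so that they cancel the effect of the noise on the counter. Below, *polynomial* means bounded by a fixed power of $m$, and $m$ is large.

**The counter.** Fix an integer base $b\ge2$ and put $z_0=0$. For $1\le j\le m$ and $1\le\beta\le b$, introduce the two constraints

$$\pm h_{j,\beta}(z)-\tfrac14\le0,\qquad h_{j,\beta}(z)=z_j-\beta-(-1)^\beta\frac{z_{j-1}}{10b}.\tag{1.6}$$

We denote them by $(j,\beta,\pm)$. All of them except $(j,b,+)$ and $(j,1,-)$ are called *inner*. The inner constraints will receive the smallest indices, in the order of increasing $j$.

A *state* is a vector $\beta\in\{1,\dots,b\}^m$. Its *directions* are $s_m=1$ and $s_{j-1}=(-1)^{\beta_j}s_j$. Let $z(\beta)$ be the point at which the $m$ constraints $(j,\beta_j,s_j)$ are tight. Their matrix is bidiagonal, and its inverse has norm at most 2. Moreover,

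$$z_m=\sum_j(10b)^{j-m}\,s_jh_{j,\beta_j}(z)+\text{const}.\tag{1.7}$$

So for the objective $-z_m$ these constraints have the positive multipliers $(10b)^{j-m}$.

By induction, $|z_j(\beta)|\le b+\frac12$, and the last term of $h_{j,\beta}$ is at most $\frac18$ in absolute value. At $z(\beta)$ we therefore have $h_{j,\beta'}\ge\frac12$ for $\beta'<\beta_j$, and $h_{j,\beta'}\le-\frac12$ for $\beta'>\beta_j$. The violated constraints are exactly

$$(j,\beta',+)\ \text{ with }\beta'<\beta_j\qquad\text{and}\qquad(j,\beta',-)\ \text{ with }\beta'>\beta_j.\tag{1.8}$$

There are $m(b-1)$ of them. Each constraint which is not tight has absolute value at least $\frac14$.

Digit $j$ is *movable* if $1\le\beta_j+s_j\le b$, that is, if its tight constraint is inner. The *successor* of a state is obtained by adding $s_j$ to the first movable digit $j$. This reverses $s_1,\dots,s_{j-1}$ and keeps the other directions. The number of moves left to digit $j$ drops by one, and that of each lower digit goes from $0$ to $b-1$. These numbers count down in base $b$. From the state in which they all equal $b-1$, one can pass to a successor $b^m-1$ times.

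**The switches.** There are $p$ switches with $M$ positions each. Switch $l$ has two variables $w_l^+,w_l^-$ and the constraints

$$w_l^+-j\theta\le0,\qquad w_l^--j\theta\le0\qquad(j=1,\dots,M).$$

A *setting* $S\in\{1,\dots,M\}^p$ *selects* constraint number $S_l$ for $w_l^+$ and constraint number $M+1-S_l$ for $w_l^-$. If the selected constraints are tight, exactly $p(M-1)$ switch constraints are violated.

Let $y=(z,w)$ and $k=m+2p$. Add a term $\gamma_i^Tw$ to the $i$-th counter constraint, and take the objective

$$f(y)=-\kappa z_m-\gamma_0^Tw .$$

The vectors $\gamma_0,\gamma_1,\dots$ will be specified later. Each has coordinate sum 1, and $\gamma_0>0$. The numbers $b,p,M$, the entries of the $\gamma_i$ and the reciprocals of the entries of $\gamma_0$ will be polynomial. We choose $\theta$ and $\kappa$ as sufficiently small inverse polynomials.

So far there are $N_0=2mb+2pM$ constraints. Put $N=\lceil N_0/\min(\alpha,1-\alpha)\rceil$, so that $q\ge N_0$ and $N-q\ge N_0$. Add $q-1-m(b-1)-p(M-1)$ copies of the constraint $2-f\le0$, and fill up with copies of $-2-f\le0$. Write the resulting constraints as $g_i(y)\le0$, $i=1,\dots,N$.

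Let $y(S,\beta)$ be the point at which the selected constraints and the constraints $(j,\beta_j,s_j)$ are tight. For small $\theta$ it is close to $(z(\beta),0)$, and for small $\kappa$ we have $|f|\le1$ there. Uniformly in $S$ and $\beta$, it has the following properties.

(a) The matrix of the $k$ tight constraints is block triangular, and its inverse has polynomial norm.

(b) Exactly $q-1$ constraints are violated. In the counter they are given by (1.8), and the others depend only on $S$. All constraints which are not tight have absolute value at least $\theta$.

(c) In the representation $-\nabla f=\sum\lambda_i\nabla g_i$ by the tight constraints, the counter has the multipliers $\kappa(10b)^{j-m}$. The selected constraints have the multipliers $\gamma_0-\sum_{\text{counter}}\lambda_i\gamma_i\ge\gamma_0/2$.

**The scenarios.** A move by the vector $(0,\mathbb 1)$ raises every $g_i$ by 1 and lowers $f$ by 1. Let $U$ be the orthogonal projection along this vector, followed by a linear isometry onto $\{x:x^T\mathbb 1=0\}$. Put $x(y)=\mathbb 1/k+\tau Uy$. Here $\tau$ is an inverse polynomial such that $x(y)>0$ within distance 1 of all points $y(S,\beta)$.

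Since $g_i+f$ is an affine function of $x(y)$, we may define $\zeta^i$ by

$$-\Lambda\,x(y)^T\zeta^i=g_i(y)+f(y).$$

For a suitable polynomial $\Lambda\ge1/\tau$, all entries of $\zeta^i$ lie in $[-\frac12,\frac12]$. Under the bijection $y\mapsto(x,a)=(x(y),f(y)/\Lambda)$ we have $g_i(y)=\Lambda(L_i(x)-a)$. Thus $P(I)$ minimizes $f$ subject to $x(y)\ge0$ and $g_i\le0$ for $i\notin I$. Adding a vector $\chi$ to scenario $i$ adds $-\Lambda\chi^Tx(y)$ to $g_i$ and leaves $f$ unchanged.

**Proposition 5.** There is an inverse polynomial $\varepsilon_0\le\frac12$ with the following property. Change the scenarios so that no coefficient of any $g_i$ changes by more than $\varepsilon_0$. For a setting $S$, solve the selected equations for $w$, and substitute the result into the counter constraints and into $f/\kappa$. Suppose that for some $S$ all slopes of the resulting functions of $z$ are within $(20b)^{-m}$ of those of (1.6) and of $-z_m$, respectively. Then there is a run of length at least $b^m-1$.

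**Proof.** By (a), the points $y(S,\beta)$, the constraint values at these points and the multipliers change by at most a polynomial multiple of $\varepsilon_0$. For small $\varepsilon_0$ the signs in (b) are preserved, $x(y(S,\beta))$ remains positive, and the selected constraints keep positive multipliers.

The multipliers of the counter need the hypothesis on the slopes. Restrict the identity $-\nabla f=\sum\lambda_i\nabla g_i$ to the subspace on which the selected constraints are tight. This shows that the counter multipliers, divided by $\kappa$, are the multipliers of the substituted problem in $z$. They differ from those in (1.7) by $O(m(20b)^{-m})$, which is less than $(10b)^{-m}$. Hence all $k$ multipliers are positive.

At the portfolio $x(y(S,\beta))$, exactly $q-1$ losses exceed $f/\Lambda$ and $k$ losses equal it. The tail set $I$ thus consists of the violated constraints and the first tight one. The latter is $(j,\beta_j,s_j)$, where $j$ is the first movable digit.

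Let $\beta^*$ be the successor of $\beta$. By (1.8), all constraints violated at $y(S,\beta^*)$ belong to $I$, and none of those tight at this point does. Since the multipliers are positive, $y(S,\beta^*)$ is the unique solution of $P(I)$. So the iteration follows the counter. □

**Proof of Theorem 3 (i) and (ii).** For (i) take $b=2$, $p=M=1$ and all $\gamma_i=(\frac12,\frac12)$. Then $k=m+2$, and Proposition 5 applies without any change of the scenarios.

For (ii) take $b=m$, $M=2$, $H=\lceil4m\log(20m)\rceil$ and $p=mH$. Let all entries of $\gamma_0$ be $1/(2p)$, and let $\gamma_i^Tw=w_1^-$ for $i\ge1$. Label the switches by the pairs $l=(j,t)$ with $1\le j\le m$ and $0\le t<H$. Modify the data by adding $\frac12\varepsilon_0(3/4)^tz_j$ to the first constraint for $w_l^+$ and subtracting it from the second. The entries of $\zeta^i$ stay in $[-1,1]$.

Shift noise adds to each $g_i$ a constant and a linear function $\psi(y)=\psi_z^Tz+\psi_w^Tw$. This function is the same for all $i$, and $\psi_w^T\mathbb 1=0$. If $C$ is large, the constants and the coefficients of $\psi$ are at most $K=\varepsilon_0/(2p)$ in absolute value. The total change of each coefficient is then at most $\varepsilon_0$.

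Let $A_Sz$ be the vector of the terms which we added to the selected constraints. The selected equations give

$$w=\text{const}-A_Sz-\psi(y)\mathbb 1 .$$

In particular $w_1^-+\psi(y)$ is constant, so the substituted counter constraints have exactly the slopes of (1.6). The objective becomes

$$f=-\kappa z_m+\psi_z^Tz+(\gamma_0-\psi_w)^TA_Sz+\text{const}.$$

Switch $(j,t)$ contributes $\pm\theta_{jt}K(3/4)^t$ to the slope in $z_j$. Here $\theta_{jt}$ is the entry of $p(\gamma_0-\psi_w)$ belonging to $w^+_{(j,t)}$, so it lies in $[\frac14,\frac34]$. The sign is determined by the setting.

By (1.4), some setting reduces the error in every slope of $f$ to at most $K(3/4)^H\le\kappa(20m)^{-m}$. Proposition 5 gives a run of length $m^m-1$. Since $k=\Theta(m^2\log m)$ and $N=O(k)$, this proves (ii). □

### 3.1 GAUSSIAN NOISE

Under Gaussian noise every constraint of the counter must be repaired, and the switches are noisy themselves. We use their noise for the repair.

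**Proof of Theorem 3 (iii).** Take $b=2$, so that there are $4m$ counter constraints. Take $M=m^4$, and $4m+1$ groups $G_0,\dots,G_{4m}$ of $\nu=10m^2$ switches each. Then $k=\Theta(m^3)$ and $N=O(m^7)$, so $N\le k^3$ for large $m$. With $\varepsilon=m^{-4}$, put

$$\gamma_0^Tw=\frac{1-\varepsilon}{2\nu}\sum_{l\in G_0}(w_l^++w_l^-)+\frac{\varepsilon}{2p}\,w^T\mathbb 1,\qquad\gamma_i^Tw=\gamma_0^Tw+\frac1\varepsilon\sum_{l\in G_i}(w_l^+-w_l^-).$$

By the choice of $U$, the noise in the $z$-slopes of the $g_i$ is $\sigma'\Gamma$, where $\sigma'=\Lambda\tau\sigma$ and $\Gamma$ is an $N\times m$ matrix of independent standard normal variables. The matrix $\Gamma$ is independent of the noise in the $w$-slopes and in the constants. For large $C$ we have $\sigma'\le1$, and with probability $1-o(1)$ all noise coefficients are at most $\min(\varepsilon_0,\varepsilon/(2p))$ in absolute value. Condition on $w$-slopes and constants which satisfy this bound. It remains to show that, with probability $1-o(1)$, some setting meets the slope hypothesis of Proposition 5.

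The selected equations read

$$(\mathrm{Id}+E_S)w+\sigma'\Gamma_Sz=\text{const},$$

where $\|E_S\|\le\varepsilon$ and $\Gamma_S$ consists of the selected rows of $\Gamma$. Let $\tilde\gamma_i$ be the perturbed $w$-slope of counter constraint $i$, and let $\Gamma_i$ be its row of $\Gamma$. After the substitution, the errors in the slopes of $f/\kappa$ and of constraint $i$ are

$$\frac{\sigma'}\kappa\gamma_0^T(\mathrm{Id}+E_S)^{-1}\Gamma_S\qquad\text{and}\qquad\sigma'\big(\Gamma_i-\tilde\gamma_i^T(\mathrm{Id}+E_S)^{-1}\Gamma_S\big).$$

Multiply the first by $\kappa\sqrt{2\nu}/\sigma'$ and the others by $-\varepsilon/(\sigma'\sqrt{2\nu})$. They become the rows of a $(4m+1)\times m$ matrix

$$Y_S=(Q_S+\Delta_S)\Gamma .$$

Row $i$ of $Q_S$ has the entries $\pm(2\nu)^{-1/2}$ at the $2\nu$ constraints selected in $G_i$, and zeros elsewhere. So $Q_S$ has orthonormal rows. The matrix $\Delta_S$ does not depend on $\Gamma$. Each of its rows has norm $O(\varepsilon)$, whence $\|\Delta_S\|\le m^{-3}$.

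Let $\mathcal A_S$ be the event that all entries of $Y_S$ lie in $[-50^{-m},50^{-m}]$. Undoing the scaling enlarges the entries by at most a polynomial factor. Hence on $\mathcal A_S$ all slope errors are at most $40^{-m}$, as required. Put

$$\rho=\big(2\cdot50^{-m}/\sqrt{2\pi}\big)^m\ge\exp(-\nu/2).$$

The matrix $Y_S$ has $O(m^2)$ entries, and the singular values of $Q_S+\Delta_S$ are within $m^{-3}$ of 1. Therefore, uniformly in $S$,

$$\mathbb P(\mathcal A_S)=(1+o(1))\,\rho^{4m+1}.\tag{1.9}$$

Now let $S$ and $S'$ agree on $\nu_i$ switches of $G_i$. Call a row of $\Gamma$ *fresh* if it is selected by $S'$ but not by $S$. Condition on all other rows; they determine $\mathcal A_S$. In $Q_{S'}$, keep only the fresh columns and the rows $i$ with $\nu_i\le\nu/2$. These rows are orthogonal and have squared norms $1-\nu_i/\nu\ge\frac12$. Adding the corresponding part of $\Delta_{S'}$ multiplies each singular value by at least $1-2m^{-3}$. Bounding the conditional Gaussian density by its maximum, we get

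$$\mathbb P(\mathcal A_{S'}\mid\mathcal A_S)\le(1+o(1))\prod_{i:\ \nu_i\le\nu/2}\rho\,(1-\nu_i/\nu)^{-m/2}.$$

Each factor is at most $\rho\exp(\nu_i)$, because $m\le\nu$. For the omitted groups we have $1\le\rho\exp(\nu_i)$. Consequently

$$\mathbb P(\mathcal A_S\cap\mathcal A_{S'})\le(1+o(1))\,\rho^{2(4m+1)}\exp\Big(\sum_i\nu_i\Big).\tag{1.10}$$

For a uniformly chosen $S'$, the sum $\sum\nu_i$ is binomial with parameters $p$ and $1/M$. The average of the exponential in (1.10) is thus at most $(1+2/M)^p=1+o(1)$. By (1.9), (1.10) and the Cauchy–Schwarz inequality,

$$\mathbb P\Big(\bigcup_S\mathcal A_S\Big)\ge\frac{\big(\sum_S\mathbb P(\mathcal A_S)\big)^2}{\sum_{S,S'}\mathbb P(\mathcal A_S\cap\mathcal A_{S'})}\ge1-o(1).$$

Proposition 5 now gives a run of length $2^m-1\ge\exp(ck^{1/3})$. □

Take the shifts in Theorem 3 (ii) uniform on $[-k^{-C},k^{-C}]$. Then $\phi$ is polynomial in $k$, and Theorems 2 and 3 together give $\mathbb E(T)=\exp(\Theta(\sqrt{k\log k}))$ for these examples. For Gaussian noise, with $N$ and $1/\sigma$ polynomial in $k$, our bounds are $\exp(\Omega(k^{1/3}))$ and $\exp(O(\sqrt k\log k))$. We do not determine the exact exponent in that model.

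## References

Amenta N., Ziegler G.M. (1999): Deformed products and maximal shadows of polytopes. Contemporary Mathematics 223, 57–90.

Arthur D., Manthey B., Röglin H. (2011): Smoothed analysis of the k-means method. Journal of the ACM 58 (5).

Bach E., Huiberts S. (2025): Optimal smoothed analysis of the simplex method. Proceedings of FOCS 2025.

Benati S., Rizzi R. (2007): A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. European Journal of Operational Research 176, 423–434.

Etscheid M., Röglin H. (2017): Smoothed analysis of local search for the maximum-cut problem. ACM Transactions on Algorithms 13 (2).

Jiang N., Xie W. (2022): ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. Operations Research 70; arXiv:2012.04763.

Kalai G. (1992): A subexponential randomized simplex algorithm. Proceedings of STOC 1992, 475–482.

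Klee V., Minty G.J. (1972): How good is the simplex algorithm? In: Inequalities III, Academic Press, 159–175.

Larsen N., Mausser H., Uryasev S. (2002): Algorithms for optimization of Value-at-Risk. In: Financial Engineering, E-Commerce and Supply Chain, Kluwer.

Li Z., Jiang N., Jiang R. (2026): Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

Lueker G.S. (1998): Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures and Algorithms 12, 51–62.

Manthey B., Röglin H. (2009): Improved smoothed analysis of the k-means method. Proceedings of SODA 2009, 461–470.

Matoušek J. (1995): On geometric optimization with few violated constraints. Discrete and Computational Geometry 14, 365–384.

Matoušek J., Sharir M., Welzl E. (1996): A subexponential bound for linear programming. Algorithmica 16, 498–516.

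Pflug G.Ch. (2000): Some remarks on the Value-at-Risk and the Conditional Value-at-Risk. In: Probabilistic Constrained Optimization (S. Uryasev, ed.), Kluwer, 272–281.

Spielman D.A., Teng S.-H. (2004): Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. Journal of the ACM 51, 385–463.

Wozabal D. (2012): Value-at-Risk optimization using the difference of convex algorithm. OR Spectrum 34, 861–883.
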